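# Learning Gittins Index Policies from Total Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markovian bandit problem of Gittins when all rewards and transition probabilities are unknown and the only feedback is one noisy measurement of each episode's total reward. For general Markov decision processes, this feedback forces regret exponential in the episode length. We give a polynomial-time algorithm for Markovian bandits whose regret over $T$ episodes is $\sqrt T$ times a polynomial in the problem size and $\log T$. The result covers discounted bandits, series testing, multi-stage Pandora's box and optimal stopping of Markov chains. No lower bound on any probability or gap is needed.

## 1 Introduction

Consider $m$ independent Markov chains, called arms, with $k$ states each. They might be research projects, components awaiting a test, or boxes inspected in several stages. In each step of an episode one arm is advanced, which yields a reward and may end the episode. When the parameters are known, it is optimal to rank the $n=mk$ states by their Gittins indices and always play the best available one (Gittins, 1979).

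We suppose that the parameters are unknown. In each of $T$ episodes the learner submits a policy and receives one number, whose mean is the value of that policy. Gatmiry et al. (2024) asked how little feedback suffices to learn a stochastic optimisation problem with regret of order $\sqrt T$. They showed that the total reward suffices for the prophet inequality and for Pandora's box. We answer their question for all finite Markovian bandits. There are two obstacles.

(a) The learner is never told which states were visited. The effect of a decision is seen only after multiplication by the unknown probability of reaching it.

(b) A poor ranking can be hard to improve by small changes. A good state may lie behind several others, all of which must be promoted before the value increases.

We handle the first by holding earlier decisions fixed, so that competing choices share the same unknown factor. For the second we temporarily leave the class of rankings, find a better adaptive policy, and convert it back.

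**Contribution.**

- We show that a polynomial number of *moves* account for the whole suboptimality of any ranking. A move delays one arm and reschedules another.
- We show how to optimise a move with small regret, and how to round any policy to a ranking using only comparisons of total rewards.
- The resulting algorithm has regret $\tilde O(m^{11/2}k^7H^2\sqrt T)$, where $H$ bounds the expected lifetime of an arm. To our knowledge, no bound polynomial in $m$, $k$ and $H$ was known under this feedback.

| | Problem | Feedback | Regret, up to logarithms |
|---|---|---|---|
| Gast et al. (2022) | Discounted Markovian bandits | Every step | $\mathrm{poly}(m,k,H)\sqrt T$ |
| Liu et al. (2025) | Pandora's box | Opened values | $\sqrt{mT}$ |
| Gatmiry et al. (2024) | Pandora's box | Total reward | $m^{11/2}\sqrt T$ |
| Zhuo et al. (2026) | Episodic MDPs | Total reward | $\sqrt T$ times an exponential in the episode length |
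| One action per ranking | Markovian bandits | Total reward | $\sqrt{n!\,T}$ |
| This paper | Markovian bandits | Total reward | $m^{11/2}k^7H^2\sqrt T$ |

**Related work.** Most work on learning such policies assumes that the outcome of each step is revealed. This includes Gast et al. (2022), Liu et al. (2025) and the framework of Agarwal et al. (2024), which covers series testing.

The closest results are those of Gatmiry et al. (2024) and Zhuo et al. (2026). The former treat independent values that are revealed in a single step. They allow continuous distributions, and we do not improve their bounds for their two problems. The latter treat general MDPs and prove that exponential dependence on the episode length is necessary there. Their better bound for ordered MDPs is exponential in the number of states per stage. A Markovian bandit can have $k^m$ joint states.

Our structural arguments use the retirement values of Whittle (1980), the prevailing charges of Weber (1992) and the state reduction of Tsitsiklis (1994). The backward pass in Algorithm 2 is policy search by dynamic programming (Bagnell et al., 2003). Elimination from estimates that share an unknown factor was used for ranking by Li et al. (2019). Gatmiry et al. (2024) make that factor as large as the remaining actions allow, as we do.

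## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$.

**Problem setup.** The states $[n]$ are divided into $m\ge2$ known arms of size $k$. Smaller arms can be padded with unreachable states. The initial states of the arms are independent. Playing an arm in state $i$ is a *step*. It has mean reward $r_i\in[-1,1]$ and one of three outcomes:

- With probability $p_i$ the step is *fatal* and the episode ends.
- With probability $P_{ij}$ the arm moves to its state $j$.
- Otherwise the arm is finished and cannot be played again.

The other arms do not move. The episode also ends when all arms are finished. The initial laws and the parameters $r,p,P$ are unknown.

We imagine that each arm's *trajectory*, the sequence of steps it would take if played alone, is drawn independently in advance. A policy chooses an unfinished arm from the states seen so far in the episode. Its expected total reward is $f(\pi)$. The policy sees these states while it runs, but they are not reported to the learner.

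**Assumption 1.** From every state, the expected length of a trajectory is at most a known integer $H$.

**Assumption 2.** After submitting $\pi_t$ in episode $t$, the learner observes only $Y_t\in[-1,1]$. Given the past, its mean is $f(\pi_t)+f_0$ for a fixed unknown constant $f_0$.

**Remark 1.** After scaling the rewards, the model includes the following problems.

- *Discounted bandits* with discount $\beta$ have $p_i=1-\beta$ and $H=\lceil1/(1-\beta)\rceil$.
- In *series testing* each arm has one state, $-r_i$ is the mean cost of a test, and $p_i$ is the probability that it finds a fault.
- In *Pandora's box* (Weitzman, 1979), inspections have $p_i=0$ and taking a prize has $p_i=1$. There may be many inspection stages.
- For *optimal stopping* of a chain with payoffs $u_i\in[0,1]$, one arm is the chain, with $p_i=0$ and $r_i=\sum_jP_{ij}u_j-u_i$. A second arm has a single fatal step with reward zero.

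**The learning objective.** Let $\Delta(\pi)=\sup_{\pi'}f(\pi')-f(\pi)$, which lies in $[0,2]$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(\pi_t).$$

**Rankings and stamps.** A ranking $\sigma$ gives the states distinct ranks in $[n]$. As a policy, it plays the available state of smallest rank. The *stamp* of a step is the largest rank on its arm's trajectory up to and including that step. All steps with stamp $\ell$ belong to the arm containing the state of rank $\ell$.

The policy $\sigma$ plays steps in increasing order of stamp. Indeed, once the steps with stamps below $\ell$ have been played, every unfinished arm is at its first state of rank at least $\ell$. If one is at rank $\ell$, it is played until its rank exceeds $\ell$ or its trajectory ends.

## 3 Algorithm

The algorithm keeps a ranking $\sigma$ and a bound $D$ on its suboptimality. It repeatedly draws a move, optimises it, and rounds the result if it improves on $\sigma$. Set
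$$\lambda=\log(2T^3),\qquad h=2H\lceil\log_2(4nH^2T)\rceil,\qquad \Gamma=nkh,\qquad D_0=\frac{\lambda h^2k^{3/2}n^{11/2}}{\sqrt T}.$$
To *estimate a policy to accuracy $\varepsilon$* means to average its feedback over $\lceil2\lambda/\varepsilon^2\rceil$ fresh episodes. Everything stops after $T$ episodes.

> **Algorithm 1 (IndexClimb).**
> 1. Let $\sigma$ be any ranking and $D=2$.
> 2. While $D>D_0$, run a *phase*:
>    - Set $\eta=D/(20n^2)$ and perform $\lceil8n^3\lambda\rceil$ trials.
>    - In each trial, draw a move of $\sigma$ uniformly and run Schedule on it. If this returns a policy $\pi$, replace $\sigma$ by Round$(\pi,\eta)$.
>    - After the trials, halve $D$.
> 3. Play $\sigma$ in all remaining episodes.

**Moves.** A move of $\sigma$ is a tuple $(q,i,c,u)$ with $1\le q\le u\le n$. Here $i$ is a state of the arm $a$ containing the state of rank $q$, and $c\ne a$ is another arm. There are at most $n^2$ triples $(q,i,c)$ and at most $n^3$ moves.

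A policy in this move follows $\sigma$ until the first time it is about to play a step with state $i$ and stamp $q$. Let $E$ be the event that this happens. At that time, divide the unplayed steps outside arm $c$ into *blocks* according to their stamps. There is one block, possibly empty, for each rank $\ell\ge q$ that does not belong to $c$. Let $N<n$ be the number of blocks.

The blocks are executed in the *$u$-order*. First come the blocks with stamp at most $u$ that are not in arm $a$, and then all the others. Each of the two groups is executed in increasing order of stamp.

The steps of $c$ are inserted into *slots* $0,\dots,N$, where slot $v$ follows the first $v$ blocks. Let $X_0,X_1,\dots$ be the remaining trajectory of $c$. A *timing rule* chooses slots $V_0\le V_1\le\cdots$, with $V_s$ determined by $X_0,\dots,X_s$. Each timing rule defines a policy. The *gain* of the move is
$$G(q,i,c,u)=\sup_{\text{timing rules }\pi}f(\pi)-f(\sigma).$$

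**Optimising a move.** We choose slots for the first $h$ steps of $c$, and all later steps use slot $V_{h-1}$. A *node* is a pair $w=(s,j)$ with $0\le s<h$ and $j$ a state of $c$. A rule *arrives* at $w$ with slot $v$ if $X_s=j$ and $V_{s-1}=v$, where $V_{-1}=0$.

Each node has a set of slots $C_w$ containing $N$, and a deadline $L_w$. Write
$$A_w=C_w\cap[0,L_w],\qquad \mathrm{next}_w(v)=\min\{x\in C_w:x\ge v\}.$$
On arrival with slot $v$, let $x=\mathrm{next}_w(v)$. The *allowed* slots are $A_w\cap[x,N]$ if $x\in A_w$, and only $x$ otherwise. The *eager* rule always chooses $x$.

> **Algorithm 2 (Schedule).** Start with $C_w=\{0,\dots,N\}$ and $L_w=N$. For $\varepsilon=1,1/2,1/4,\dots$, set $\alpha=4\Gamma\varepsilon$ and perform one *pass*:
>
> 1. Build a rule $\hat\pi$ by processing the nodes $w$ in decreasing order of $s$.
>    - For all $x\le y$ in $A_w$, estimate the following *probe* to accuracy $\varepsilon$, obtaining $\hat f_w(x,y)$. The probe is eager, except that if it arrives at $w$ with slot at most $x$, it chooses $y$ and then follows $\hat\pi$.
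>    - On arrival at $w$ with slot $v$, let $x=\mathrm{next}_w(v)$. If $x\in A_w$, then $\hat\pi$ chooses a maximiser of $\hat f_w(x,\cdot)$. Otherwise it chooses $x$.
> 2. Estimate $\hat\pi$ and $\sigma$ to accuracy $\varepsilon$. Let $\hat G$ be the first estimate minus the second.
> 3. If $\hat G<-\alpha$, return nothing. If $\alpha\le\eta$, return $\hat\pi$ when $\hat G\ge3\eta$, and nothing otherwise.
> 4. Put $e_w(x,y)=\hat f_w(x,y)-\hat f_w(x,x)$. Using the old sets $A_w$, remove $x\in A_w$ from $C_w$ if $e_w(x,y)>\alpha$ for some $y$, and set
> $$L_w\leftarrow\min_{x\in A_w}\ \max\{y\in A_w:y\ge x,\ e_w(x,y)\ge-\alpha\}.$$

**Remark 2.** The two updates play different roles. A slot beaten by a later slot is useless and is removed. A slot beaten by an earlier one may still be needed after a late arrival, so the deadline only stops us from waiting for it voluntarily.

**Rounding.** Let $I$ be a list of distinct states and $\pi$ a deterministic policy. The policy $I\triangleright\pi$ plays the earliest listed state whenever a listed state is available. Otherwise it advances a private simulation of $\pi$, supplying the recorded outcomes of steps already played, until the simulation requests an unplayed step. It then plays that step. The empty list gives $\pi$, and a list of all states gives a ranking.

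> **Algorithm 3 (Round).** Start with the empty list $I$. While some state is unlisted, try the unlisted states $i$ in turn, and append the first for which Check$\big((I,i)\triangleright\pi,\ I\triangleright\pi,\ \eta/n\big)$ accepts. If none is accepted, append any. Return $I$.
>
> **Check$(\pi',\pi'',\varepsilon)$.** For $x=1,1/2,\dots$, estimate both policies to accuracy $x/4$. Reject if the first estimate is below the second by more than $x/2$. Otherwise, accept if $x\le\varepsilon$.

**Running time.** A pass uses at most $n\Gamma$ probes, and Round makes at most $n^2$ checks. Every submitted policy is described by a ranking, a move, a table of slots and a list. The computation between episodes is polynomial in $n$, $H$ and $\log T$, as is the expected cost of executing a policy.

## 4 Regret Analysis

**Theorem 1.** There is a universal constant $C$ such that, under Assumptions 1 and 2, IndexClimb satisfies
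$$\mathrm{Reg}_T\le C\,m^{11/2}k^7H^2\sqrt T\,\log^3(mkHT).$$

**Definition 1.** Let $F$ be the event that some completed estimate differs from its mean by more than its stated accuracy.

**Lemma 1.** $\mathbb P(F)\le T^{-2}$.

This follows from the Hoeffding–Azuma inequality, since there are at most $T$ estimates and each fails with probability at most $2e^{-\lambda}$. The next three lemmas are proved in the appendices. The *cost* of a call is the sum of $\Delta(\pi_t)$ over its episodes. The cost bounds also apply to a call interrupted at episode $T$.

**Lemma 2.** For every ranking $\sigma$,
$$\Delta(\sigma)\le\sum_{(q,i,c)}\max_uG(q,i,c,u).$$

**Lemma 3.** Suppose that $\Delta(\sigma)\le D$ and $1/T\le\eta\le1$. On $F^c$, a call to Schedule on a move with gain $G$ has the following properties.

1. Any returned policy satisfies $f(\pi)-f(\sigma)\ge\max(2\eta,G-2\eta)$.
2. If $G\ge5\eta$, a policy is returned.
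3. The cost is $O\big(\lambda n\Gamma(D\Gamma^2/\eta^2+\Gamma^3/\eta)\big)$.

**Lemma 4.** Let $0<\eta\le1$. On $F^c$, Round$(\pi,\eta)$ returns a ranking with value at least $f(\pi)-\eta$. Its cost is $O\big(\lambda n^4(\Delta(\pi)+\eta)/\eta^2\big)$.

*Proof of Theorem 1.* Consider a phase that starts with $\Delta(\sigma)\le D$. Since $D_0<D\le2$, we have $1/T\le\eta\le1$. Let $Z_j=(G_j-5\eta)^+$, where $G_j$ is the gain of the move drawn in trial $j$. By Lemmas 3 and 4, on $F^c$ this trial increases $f(\sigma)$ by at least $Z_j$. Hence $\sum_jZ_j\le D$ on $F^c$.

Whenever $D/2<\Delta(\sigma)\le D$ before trial $j$, we have $0\le Z_j\le D$, and Lemma 2 gives
$$\mathbb E[Z_j\mid\text{past}]\ge\frac{\Delta(\sigma)-5n^2\eta}{n^3}\ge\frac D{4n^3}.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E[e^{-Z_j/D}\mid\text{past}]\le e^{-1/(8n^3)}.$$
Iterate this inequality and apply Markov's inequality. The probability that $\Delta(\sigma)$ stays in $(D/2,D]$ for the whole phase while $\sum_jZ_j\le D$ is at most $e^{1-\lambda}\le2T^{-3}$. There are at most $T$ phases. Thus, with probability at least $1-3T^{-2}$, the event $F^c$ holds and $\Delta(\sigma)\le D$ at all times.

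On this event, substituting $\eta=D/(20n^2)$ and $\Gamma=nkh$ bounds the cost of a trial by
$$O\!\left(\frac{\lambda(n^8k^3h^3+n^7k^4h^4+n^8)}D\right)=O\!\left(\frac{\lambda n^8k^3h^4}D\right).$$
A phase therefore costs $O(\lambda^2n^{11}k^3h^4/D)=O(TD_0^2/D)$. Summing over the dyadic values $D>D_0$ gives $O(TD_0)$. Step 3 costs at most $TD_0$, and the exceptional event contributes at most $6$. The definition of $D_0$ and $n=mk$ give the result. ∎

## 5 Discussion

**Assumptions.** The feedback may be a single bit, and the transition graphs may be unknown and contain cycles. Independence of the arms is used throughout. The exploratory policies have memory within an episode, although the policy kept between trials is always a ranking.

**Lower bounds.** Taking $k=1$ and $p_i=1$ gives the ordinary $m$-armed bandit, whose minimax regret is $\Omega(\sqrt{mT})$ for $T\ge m$ (Auer et al., 2002). The exponent of $T$ in Theorem 1 is therefore optimal. We do not expect the other exponents to be tight.

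**Open questions.** The main question is the optimal polynomial. Another is whether the dependence on $H$ can be removed, since it enters only through Algorithm 2. We also do not know whether polynomial regret is possible when every submitted policy must be a ranking.

## A Indices and Timing Rules

This appendix derives the classical facts in the form we need.

Suppose every step is independently made fatal with an additional probability $\rho$. If $\Lambda$ is the total length of the original trajectories, each $f(\pi)$ changes by at most $\mathbb E[\Lambda(1-(1-\rho)^\Lambda)]$. This tends to zero as $\rho\to0$, uniformly in $\pi$. When proving a weak inequality between values of policies, or their suprema, we may therefore assume that all $p_i>0$. We do so here and in Appendix B.

For a trajectory $X_0=i,X_1,\dots$ and $z\in\mathbb R$, define
$$W_i(z)=\sup_{\tau\ge0}\mathbb E\sum_{s<\tau}(r_{X_s}-zp_{X_s}),\qquad Q_i(z)=r_i-zp_i+\sum_jP_{ij}W_j(z),$$
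where $\tau$ ranges over stopping times. Bellman's equation gives $W_i=Q_i^+$. The function $Q_i$ is continuous and strictly decreasing, with a unique zero $\gamma_i$, the *index* of $i$.

Put $o_i=W_i-Q_i\ge0$. Then $o_i(z)=0$ for $z\le\gamma_i$ and $W_i(z)=0$ for $z\ge\gamma_i$. Set $o_i(-\infty)=0$, and take $W=0$ after the trajectory ends. Telescoping gives, for any stopping time,
$$\mathbb E\sum_{s<\tau}(r_{X_s}-zp_{X_s})=W_i(z)-\mathbb EW_{X_\tau}(z)-\mathbb E\sum_{s<\tau}o_{X_s}(z).\tag{1}$$

Let $\zeta_s=\min_{s'\le s}\gamma_{X_{s'}}$. Define $\xi=\zeta_s$ if step $s$ is fatal, and $\xi=-\infty$ if no step is fatal.

**Lemma 5.** If the weights $\omega_s$ are bounded, adapted and nonincreasing, then
$$\mathbb E\sum_s\omega_s(r_{X_s}-\zeta_sp_{X_s})\le0.$$
Equality holds if $\omega_s$ is a fixed function of $\zeta_s$.

*Proof.* Let $B_s=W_{X_s}(\zeta_s)\ge0$. It vanishes at $s=0$ and whenever $\zeta_s<\zeta_{s-1}$. We have $B_s=Q_{X_s}(\zeta_s)$ and $W_{X_{s+1}}(\zeta_s)=B_{s+1}$. Hence the expectation equals
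$$\mathbb E\sum_s\omega_s(B_s-B_{s+1})=\mathbb E\sum_{s\ge1}(\omega_s-\omega_{s-1})B_s.$$
Both claims follow. ∎

By (1), stopping at the first state with index at most $z$ attains $W_i(z)$. Applying Lemma 5 with $\omega_s=\mathbf 1\{\zeta_s>z\}$, and then with $\omega_s=1$, gives
$$W_i(z)=\mathbb E(\xi-z)^+,\qquad \mathbb E\sum_sr_{X_s}=\mathbb E[\xi;\,\xi>-\infty].\tag{2}$$

**Lemma 6.** Let $S_0\ge\dots\ge S_N$ and $R_0,\dots,R_N$ be real, and put $g(j,v)=S_vr_j+R_vp_j$. Among timing rules that use only slots at least $v$,
$$\max\ \mathbb E\sum_sg(X_s,V_s)=\mathbb E\Big[\max_{x\ge v}(R_x+\xi S_x);\ \xi>-\infty\Big].$$
The maximum is attained by $V_s=x(\zeta_s)$ for any nonincreasing selection $x(z)$ of maximisers of $R_x+zS_x$ over $x\ge v$. The smallest maximiser is such a selection.

*Proof.* Write
$$g(X_s,V_s)=S_{V_s}(r_{X_s}-\zeta_sp_{X_s})+p_{X_s}(R_{V_s}+\zeta_sS_{V_s}).$$
Bound the first term by Lemma 5 and maximise the second pointwise. The stated rule attains both bounds. For $x<y$, the difference $(R_x+zS_x)-(R_y+zS_y)$ is nondecreasing in $z$, so the smallest maximiser is nonincreasing. ∎

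## B Proof of Lemma 2

**Step 1: decomposing the suboptimality.** From a joint state, let $\xi_c$ be the variable $\xi$ for the remaining trajectory of arm $c$. Define the potential
$$U=\mathbb E\big[\max_c\xi_c;\ \max_c\xi_c>-\infty\big],$$
and let $U=0$ after the episode ends.

Suppose arm $a$ is played in state $i$, and condition on $\Xi=\max_{c\ne a}\xi_c$. If $\Xi=z$ is finite, (2) shows that the conditional potential is $z+W_i(z)$. The reward plus the next potential has conditional mean
$$r_i+(1-p_i)z+\sum_jP_{ij}W_j(z)=z+Q_i(z).$$
If $\Xi=-\infty$, both quantities equal the expected total reward of arm $a$, again by (2). In either case their difference is $o_i(\Xi)$.

This difference is nonnegative, and it vanishes when $i$ has the largest available index. Telescoping shows that the optimal value is the expected initial potential, and that $\Delta(\sigma)$ is the expected sum of these differences under $\sigma$.

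Let $E_{q,i}$ be the event $E$ associated with $q$ and $i$. It says that the trajectory of $a$ has a step with state $i$ and stamp $q$, and that no other arm has a fatal step with smaller stamp. It is an intersection of events concerning separate arms. Given $E_{q,i}$, the remaining trajectories are therefore independent Markov chains.

Let $\kappa_{q,i}$ be the conditional expected number of steps with state $i$ in block $q$. The other arms do not move during that block. Since $o_i(\Xi)\le\sum_{c\ne a}o_i(\xi_c)$,
$$\Delta(\sigma)\le\sum_{(q,i,c)}\mathbb P(E_{q,i})\,\kappa_{q,i}\,\mathbb E[o_i(\xi_c)\mid E_{q,i}].\tag{3}$$
We show that each summand is at most $\max_uG(q,i,c,u)$. Fix a triple with $\mathbb P(E_{q,i})>0$, condition on that event, and write $\kappa=\kappa_{q,i}$ and $\gamma=\gamma_i$.

**Step 2: the value of a timing rule.** Fix an order of the blocks. Let $S_v$ be the probability that the first $v$ blocks contain no fatal step. Let $R_v$ be their expected reward when they are executed alone, stopping at a fatal step. By independence, the expected remaining reward under a timing rule is
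$$\mathbb P(\xi_c=-\infty)R_N+\mathbb E\sum_s\big(S_{V_s}r_{X_s}+R_{V_s}p_{X_s}\big).\tag{4}$$

For a sequence $\mathcal M$ of blocks with expected reward $R$ and survival probability $S$, put
$$K_z(\mathcal M)=R-z(1-S).$$
This is the expected sum of $r-zp$ over its executed steps. By Lemma 6, the maximum of (4) is
$$\mathbb P(\xi_c=-\infty)R_N+\mathbb E\Big[\xi_c+\max_{\text{prefixes }\mathcal M}K_{\xi_c}(\mathcal M);\ \xi_c>-\infty\Big].\tag{5}$$
The policy $\sigma$ uses the increasing order of blocks, and it plays block $q$ before any remaining step of $c$. Its remaining reward is thus at most (5) for the increasing order, with the maximum restricted to *nonempty* prefixes.

**Step 3: choosing the delay.** For $q\le\ell\le n$, let $\mathcal M_\ell$ be the blocks with stamp at most $\ell$, in increasing order. These are exactly the nonempty prefixes. Let $\mathcal A_\ell$ be the subsequence belonging to arm $a$, and let $\mathcal B_\ell$ be the rest. Choose $u\in\{q,\dots,n\}$ to maximise $K_\gamma(\mathcal B_u)$.

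Let $t_A$ and $t_B$ be the smallest stamps of fatal steps in $\mathcal A_n$ and $\mathcal B_n$, or $\infty$ if there are none. By independence,
$$K_z(\mathcal M_\ell)=\mathbb EK_z(\mathcal A_{\ell\wedge t_B})+\mathbb EK_z(\mathcal B_{\ell\wedge t_A}).\tag{6}$$

First suppose $z\ge\gamma$. Then $W_i(z)=0$, so (1) gives $K_z(\mathcal A_\ell)\le-\kappa o_i(z)$ for every $\ell\ge q$. For $\ell>u$, we have $K_z(\mathcal B_\ell)\le K_z(\mathcal B_u)$, because this holds at $\gamma$ and survival probabilities decrease with $\ell$. Therefore
$$\max_\ell K_z(\mathcal M_\ell)+\kappa o_i(z)\le\max_{\ell\le u}K_z(\mathcal B_\ell).\tag{7}$$
Each sequence on the right is a prefix of the $u$-order.

Next let $\mathcal M'_\ell$ be the prefix of the $u$-order consisting of the blocks in $\mathcal A_\ell$ and $\mathcal B_{u\vee\ell}$. Then
$$K_\gamma(\mathcal M'_\ell)=\mathbb E\big[K_\gamma(\mathcal A_{\ell\wedge t_B});\,t_B>u\big]+\mathbb EK_\gamma(\mathcal B_{u\vee(\ell\wedge t_A)}).$$
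Each term is at least the corresponding term of (6) at $z=\gamma$. For the first this follows from $K_\gamma(\mathcal A_\ell)\le0$, and for the second from the choice of $u$. The survival probability of $\mathcal M'_\ell$ is at most that of $\mathcal M_\ell$, so
$$K_z(\mathcal M'_\ell)\ge K_z(\mathcal M_\ell)\qquad\text{for all }z\le\gamma.\tag{8}$$
At $\ell=n$ the two survival probabilities are equal. Hence passing to the $u$-order does not decrease $R_N$.

By (7) and (8), expression (5) for the $u$-order exceeds the remaining reward of $\sigma$ by at least $\kappa\,\mathbb Eo_i(\xi_c)$. Multiplying by $\mathbb P(E_{q,i})$ and using (3) proves the lemma. ∎

## C Proof of Lemma 3

**Truncation.** Absorb $\mathbb P(E)$ into $S_v$ and $R_v$. By (4), the value of a timing rule is a constant plus $\mathbb E\sum_sg(X_s,V_s)$, where $|g|\le2nH$. Probabilities concerning $X$ are conditional on $E$. If $\mathbb P(E)=0$, take $g=0$ and any initial law.

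Assumption 1 and Markov's inequality bound the expected number of steps after the first $h$ by $H2^{-h/(2H)}$. The best gain $G_h$ among truncated rules therefore satisfies
$$G_h\ge G-4nH^22^{-h/(2H)}\ge G-1/T\ge G-\eta.$$
Regard step $h-1$ and all later steps as a single step, with their total expected reward and probability of being fatal. The nodes then form an acyclic arm, and $g$ retains the form in Lemma 6.

Let $\phi^*(w,v)$ be the optimal expected sum of $g$ from $w$ onwards when $w$ is placed in slot $v$. Define $\phi$ in the same way with later choices restricted to allowed slots. Define $\hat\phi$ with later choices made by $\hat\pi$.

**Optimal thresholds.** There are slots $\theta_w$, forming a set $\Theta$, such that
$$v\vee\theta_w\ \text{ maximises }\ \phi^*(w,\cdot)\ \text{ on }[v,N]\qquad\text{for all }v\in\Theta\cup\{0\}.\tag{9}$$

To see this, first suppose that every node has positive fatal probability. Let $x(z)$ be the smallest maximiser of $R_x+zS_x$, and set $\theta_w=x(\gamma_w)$. For $v\in\Theta\cup\{0\}$, the slot $v\vee x(z)$ is a maximiser among slots at least $v$. This is clear if $x(z)\ge v$. Otherwise $v=x(z')$ for some $z'<z$, so $v$ is at least as good as every later slot at $z'$, and hence at $z$. Lemma 6 now gives (9). The general case follows by taking a limit, since $\phi^*$ is continuous in the parameters and there are finitely many threshold vectors.

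We prove by induction over passes that
$$\theta_w\le L_w\qquad\text{and}\qquad\Theta\cap[\theta_w,N]\subseteq C_w.\tag{10}$$
This holds initially. When it holds, $v\vee\theta_w$ is allowed on arrival with any $v\in\Theta\cup\{0\}$. Thus some allowed rule has gain $G_h$. Moreover, $\phi\le\phi^*$, with equality at slots in $\Theta$.

**Accuracy of a pass.** Let $d_w(x)$ be the probability that the eager rule arrives at $w$ with slot at most $x$. Each map $\mathrm{next}_w$ is nondecreasing, so on every trajectory the eager rule is at least as early as any allowed rule. For every allowed rule,
$$\mathbb P\big(\text{arrive at }w\text{ with a slot }v\text{ such that }\mathrm{next}_w(v)=x\big)\le d_w(x).\tag{11}$$
There are at most $\Gamma$ pairs $(w,x)$.

The values of the probes $(w,x,y)$ and $(w,x,y')$ differ by exactly $d_w(x)(\hat\phi(w,y)-\hat\phi(w,y'))$. On $F^c$, the choice $\hat y$ made by $\hat\pi$ at $(w,x)$ therefore satisfies
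$$d_w(x)\max_{y\text{ allowed}}\big(\hat\phi(w,y)-\hat\phi(w,\hat y)\big)\le2\varepsilon.$$
The value of any rule minus that of $\hat\pi$ is the expected sum of the differences $\hat\phi(w,y)-\hat\phi(w,\hat y)$ along that rule's path, where $y$ is the slot it chooses. This is the telescoping identity of Kakade and Langford (2002). By (11), no allowed rule beats $\hat\pi$ by more than $2\Gamma\varepsilon$. Hence
$$f(\hat\pi)-f(\sigma)\ge G_h-\alpha,\qquad|\hat G-G_h|\le\alpha.\tag{12}$$

Now modify the probe $(w,x,y)$ so that, after choosing $y$, it follows the best allowed rule. The modified probe is allowed. Applying the same telescoping argument to its steps after $w$ gives
$$0\le d_w(x)\big(\phi(w,y)-\hat\phi(w,y)\big)\le2\Gamma\varepsilon.$$
Consequently,
$$\big|e_w(x,y)-d_w(x)(\phi(w,y)-\phi(w,x))\big|\le2\varepsilon+2\Gamma\varepsilon\le\alpha.\tag{13}$$

**The updates preserve (10).** By (9), a slot in $\Theta\cap[\theta_w,N]$ has $\phi$-value at least that of every later slot. By (13), it is not removed. Also, $\theta_w\in A_w$ maximises $\phi(w,\cdot)$, so $e_w(x,\theta_w)\ge-\alpha$ for all $x\in A_w$ with $x\le\theta_w$. For $x>\theta_w$, the inner maximum in step 4 is at least $x$. The new deadline is therefore at least $\theta_w$.

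**All remaining rules are nearly optimal.** In this paragraph $A_w$, $d_w$ and $\phi$ refer to the pass just completed. Let $y$ be allowed after the update, on arrival at $w$ with slot $v$. Let $x$ be the old value of $\mathrm{next}_w(v)$. If $x\notin A_w$, then $y=x$ is the only allowed slot both before and after the update.

Otherwise, let $x^*$ maximise $\phi(w,\cdot)$ on $A_w\cap[x,N]$. It is not removed, by (13). Thus either $y$ is the new value of $\mathrm{next}_w(v)$, in which case $y\le x^*$, or $y$ is at most the new deadline. In both cases $y\in A_w\cap[x,N]$, so $y$ was allowed before the update. Since $y$ was not removed,
$$d_w(y)\big(\phi(w,y')-\phi(w,y)\big)\le2\alpha\qquad\text{for all }y'\in A_w\cap[y,N].\tag{14}$$

If $y\le x^*$, apply (14) with $y'=x^*$. If $y>x^*$, the definition of the deadline supplies $y'\in A_w\cap[y,N]$ with $e_w(x^*,y')\ge-\alpha$. Then (13) gives
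$$d_w(x^*)\big(\phi(w,x^*)-\phi(w,y')\big)\le2\alpha,$$
which we combine with (14). Because $d_w$ is nondecreasing, both cases yield
$$d_w(x)\big(\phi(w,x^*)-\phi(w,y)\big)\le4\alpha.$$
Telescoping with $\phi$ and using (11), every rule allowed after the update has gain at least $G_h-4\Gamma\alpha$.

**Conclusion.** If a policy is returned, then $\hat G\ge3\eta$ and $2\varepsilon\le\alpha\le\eta$, so its gain is at least $2\eta$. By (12), its gain is also at least $G-2\eta$. If $G\ge5\eta$, then $G_h\ge4\eta$, and (12) shows that a policy is returned. This proves the first two claims.

If the algorithm continues after a pass, (12) gives $G_h\ge-2\alpha$. Every policy in the next pass therefore has suboptimality at most $D+2\alpha+4\Gamma\alpha$. Thus every policy in the pass with accuracy $\varepsilon$ has suboptimality at most $D+48\Gamma^2\varepsilon$. This also holds trivially in the first pass.

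That pass uses $O(\lambda n\Gamma/\varepsilon^2)$ episodes, and the last accuracy exceeds $\eta/(8\Gamma)$. Summing over the dyadic accuracies proves the third claim. ∎

## D Proof of Lemma 4

We first show that for every incomplete list $I$ there is a state $i\notin I$ with
$$f((I,i)\triangleright\pi)\ge f(I\triangleright\pi).\tag{15}$$
There are finitely many candidates, so by the perturbation in Appendix A we may assume that all $p_j>0$.

Both policies begin by playing the initial listed steps of every arm, in the same order. Divide the rest of each trajectory into *runs*. A run is one step in a state outside $I$, followed by all immediately subsequent steps in $I$. Both policies finish any run they start, unless a step of that run is fatal.

Let $\bar r_j$ be the expected reward of a run starting from $j\notin I$, and let $\bar p_j>0$ be the probability that it is fatal. Choose $i$ to maximise $\bar r_j/\bar p_j$, and call the maximum $z$.

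The expected sum of $\bar p_j$ over started runs is the probability that the initial listed steps are not fatal but some trajectory is. This is the same for both policies. We may therefore compare them using the run rewards $\bar r_j-z\bar p_j$. These are nonpositive, and zero for $j=i$.

It now suffices to show that a run from $j\ne i$ started by $(I,i)\triangleright\pi$ is also started by $I\triangleright\pi$ on the same trajectories. The first policy starts such a run only when the simulation requests it. By then it has played the initial listed steps, all steps requested earlier, and all steps in $I$ immediately following those. None of them was fatal. They are exactly the steps that $I\triangleright\pi$ must play before it reaches the same request. This proves (15).

On $F^c$, Check$(\pi',\pi'',\varepsilon)$ accepts whenever $f(\pi')\ge f(\pi'')$. If it does not reject at level $x$, then $f(\pi')\ge f(\pi'')-x$. By (15), some state is accepted at each stage of Round, and appending it loses at most $\eta/n$. The final ranking has value at least $f(\pi)-\eta$.

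At level $x$ of a check, both policies have suboptimality at most $\Delta(\pi'')+2x$. A check therefore costs $O(\lambda\Delta(\pi'')/\varepsilon^2+\lambda/\varepsilon)$. Round makes at most $n^2$ checks, each with $\varepsilon=\eta/n$ and $\Delta(\pi'')\le\Delta(\pi)+\eta$. Summing gives the stated cost. ∎
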